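# Admissible extrapolation operators in inertial Tseng methods for solving quasi-monotone variational inequality and fixed point problems in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abuchu, Ofem, Işık, Ugwunnadi and Narain studied a viscosity Tseng method whose inertial step $q_n+\theta_n(\mathcal Sq_n-\mathcal Sq_{n-1})$ passes through a nonexpansive mapping $\mathcal S$, under a safeguard that makes the inertia asymptotically negligible. We determine which $\mathcal S$ can be used when $\theta_n$ is a constant $\theta>0$.

First consider Lipschitz quasi-monotone problems that satisfy the usual demiclosedness conditions and whose common solutions exist and are Minty solutions. For $\theta$ in an explicit range, the method (with the fixed point mapping relaxed) converges strongly to a solution of every such problem if and only if $\mathcal S$ is a gradient.

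Without Minty solutions the answer changes. Let $\mathcal S$ be smooth, $\theta\le 1/12$ and the dimension at least two. Then a version with normalized steps, and with no viscosity term or fixed point constraint, reaches every tolerance on every Lipschitz quasi-monotone problem with bounded feasible set if and only if $\mathcal S$ is affine with self-adjoint linear part.

The counterexamples are built from curves of constant width. They also show that in $\mathbb R^d$, $d\ge2$, the Bregman proximal point method for a smooth kernel with positive definite Hessian clusters only at solutions on all continuous quasi-monotone problems over compact convex sets if and only if the graph of the kernel lies on a quadric.

**Mathematics Subject Classification:** 47H05; 47J20; 47J25; 65K15

**Keywords:** Quasi-monotone operator; Variational inequality; Inertial extrapolation; Viscosity approximation; Bregman distance; Curve of constant width

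## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal K\subset\mathcal H$ is nonempty, closed and convex, and $\mathcal L:\mathcal H\to\mathcal H$ is continuous. The variational inequality problem (VIP) is to

$$\text{find } q^*\in\mathcal K \text{ such that } \langle\mathcal Lq^*,x-q^*\rangle\ge0\quad\forall x\in\mathcal K. \tag{1.1}$$

Its solution set is denoted by $VI(\mathcal K,\mathcal L)$. It contains the closed convex set of *Minty solutions*

$$M(\mathcal K,\mathcal L)=\{q\in\mathcal K:\langle\mathcal Lx,x-q\rangle\ge0\ \ \forall x\in\mathcal K\}.$$

The two sets agree when $\mathcal L$ is pseudo-monotone. When $\mathcal L$ is only quasi-monotone and $\mathcal K$ is bounded, (1.1) is still solvable [7], but there may be no Minty solution. The convergence results for quasi-monotone problems in [10, 11, 21, 22] rest on hypotheses that provide one.

A standard method for (1.1) is that of Tseng [20]:

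$$z_n=P_{\mathcal K}(q_n-\zeta\mathcal Lq_n),\qquad q_{n+1}=z_n-\zeta(\mathcal Lz_n-\mathcal Lq_n). \tag{1.2}$$

It is often combined with a viscosity term [15], which forces strong convergence, and with the inertial term $\theta_n(q_n-q_{n-1})$ of Polyak [17]. Abuchu et al. [2] recently proposed the following scheme for finding a solution of a quasi-monotone VIP that is also fixed by a quasi-nonexpansive mapping $\mathcal T$:

$$\begin{cases}w_n=q_n+\theta_n(\mathcal Sq_n-\mathcal Sq_{n-1}),\\ z_n=P_{\mathcal K}(w_n-\zeta_n\mathcal Lw_n),\\ q_{n+1}=\sigma_nh(q_n)+(1-\sigma_n)\mathcal T\big(z_n-\zeta_n(\mathcal Lz_n-\mathcal Lw_n)\big).\end{cases} \tag{1.3}$$

The distinctive feature of (1.3) is the nonexpansive mapping $\mathcal S$, written $\mathcal S_i$ in [2], which need not be related to the problem. However, $\theta_n$ is chosen there so that $\theta_n\|q_n-q_{n-1}\|=o(\sigma_n)$. The inertial term is then an error absorbed by the viscosity term, and the choice of $\mathcal S$ plays no part in the analysis. For $\mathcal S=I$ and monotone problems, it is known that inertia need not be suppressed in this way [3, 6, 19]. This leads to the following question.

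*Which mappings $\mathcal S$ can carry a constant amount of inertia, and is the answer the same for quasi-monotone as for monotone problems?*

We obtain three characterizations.

1. **With Minty solutions, $\mathcal S$ must be a gradient, and this suffices** (Theorem 4.3). For nonexpansive $\mathcal S$ and $\theta$ satisfying (3.2), Algorithm 3.2 converges strongly to a solution for all data satisfying Assumption 3.1 if and only if $\mathcal S=\nabla f$. The function $f$ need not be convex or twice differentiable. Every other $\mathcal S$ fails on an affine monotone problem, however small $\theta$ is.

2. **Without Minty solutions, a smooth $\mathcal S$ must be affine and self-adjoint** (Theorem 4.6). Let $\theta\le1/12$, $\dim\mathcal H\ge2$ and $\mathcal K$ be bounded. For nonexpansive $\mathcal S$ of this form, the normalized Algorithm 3.3 reaches tolerance $\varepsilon$ in $O(\varepsilon^{-2})$ steps for every Lipschitz quasi-monotone $\mathcal L$. For every other smooth nonexpansive $\mathcal S$ it can stay away from the solution set forever.

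3. **Only quadric Bregman kernels handle all quasi-monotone problems** (Theorem 4.8). This concerns the proximal point method on compact convex sets in $\mathbb R^d$, $d\ge2$, with a smooth kernel whose Hessian is positive definite. In particular the entropy kernel fails.

The results are linked by one observation. An iteration $q_{n+1}=w_n-g_n$ with constant inertia can be written as

$$q_{n+1}-\theta\mathcal Sq_n=(q_n-\theta\mathcal Sq_{n-1})-g_n. \tag{1.4}$$

This is a mirror descent step with mirror map $I-\theta\mathcal S$, in which a delay replaces the inversion of that map.

The closest earlier ideas are the following. Our energy estimate extends that of Alvarez and Attouch [3], and (3.2) has the form of the condition for scalar inertia in [6]. Differences of operator values appear in discretizations of Hessian-driven damping [4] and in the splitting methods of [12, 14], but there the operator is tied to the problem or to another term of the iteration. Alvarez, Bolte and Brahic [5, Theorem 3.1] characterized Hessian metrics as those for which all the fields $x\mapsto x-y$ are gradients, and Mertikopoulos and Sandholm [13] proved convergence of Hessian dynamics in strictly contractive games. Linear instability on monotone test problems is used in [1] to obtain a necessary condition for another class of dynamics. These works do not treat (1.3) or quasi-monotone problems without Minty solutions.

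## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. *Smooth* means $C^\infty$, and $J$ is the rotation of $\mathbb R^2$ through $\pi/2$.

**Definition 2.1** A mapping $\mathcal F:\mathcal H\to\mathcal H$ is called:

(a) *quasi-nonexpansive* if $\operatorname{Fix}(\mathcal F)\neq\emptyset$ and $\|\mathcal Fx-q\|\le\|x-q\|$ for all $x\in\mathcal H$ and $q\in\operatorname{Fix}(\mathcal F)$;

(b) *demiclosed at zero* if $x_n\rightharpoonup x$ and $\mathcal Fx_n\to0$ imply $\mathcal Fx=0$;

(c) a *gradient* if $\mathcal F=\nabla f$ for a Fréchet differentiable $f:\mathcal H\to\mathbb R$;

(d) *quasi-monotone* if $\langle\mathcal Fx,y-x\rangle>0$ implies $\langle\mathcal Fy,y-x\rangle\ge0$, that is,

$$\max\{\langle\mathcal Fx,x-y\rangle,\ \langle\mathcal Fy,y-x\rangle\}\ge0\quad\forall x,y. \tag{2.1}$$

**Lemma 2.1** *If $z=P_{\mathcal K}(w-\zeta\mathcal Lw)$ and $p=z-\zeta(\mathcal Lz-\mathcal Lw)$, then*

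$$\langle w-p,z-x\rangle\ge\zeta\langle\mathcal Lz,z-x\rangle\quad\forall x\in\mathcal K.$$

*Proof* The vector $w-p-\zeta\mathcal Lz=w-\zeta\mathcal Lw-z$ lies in the normal cone to $\mathcal K$ at $z$. □

For differentiable $f$, put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The next facts are standard and do not require convexity.

**Lemma 2.2** (cf. [8]) *We have*

$$\langle\nabla f(y)-\nabla f(z),y-x\rangle=D_f(x,y)-D_f(x,z)+D_f(y,z).$$

*If $\nabla f$ is nonexpansive, then $|D_f(x,y)|\le\frac12\|x-y\|^2$.*

**Lemma 2.3** ([18]) *Let $E_n\ge0$, $\chi_n\in\mathbb R$ and $\rho_n\in(0,1)$ satisfy $\sum\rho_n=\infty$ and $E_{n+1}\le(1-\rho_n)E_n+\rho_n\chi_n$. Suppose that $\limsup_k\chi_{n_k}\le0$ for every subsequence with $\liminf_k(E_{n_k+1}-E_{n_k})\ge0$. Then $E_n\to0$.*

All our counterexamples lie in a plane. Given $\bar q\in\mathcal H$ and a linear isometry $U:\mathbb R^2\to\mathcal H$, we call $S(x)=U^*\mathcal S(\bar q+Ux)$ a *section* of $\mathcal S$. The *lift* of a Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ and a closed convex set $C\subset\mathbb R^2$ is

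$$\mathcal Lq=UF\big(U^*(q-\bar q)\big),\qquad\mathcal K=\bar q+UC. \tag{2.2}$$

This $\mathcal L$ is Lipschitz and sequentially weakly continuous, and it is monotone or quasi-monotone when $F$ is. Moreover $P_{\mathcal K}q=\bar q+UP_CU^*(q-\bar q)$.

**Lemma 2.4** *A nonexpansive mapping $\mathcal S$ that is not a gradient has a section which is differentiable at $0$ with a nonsymmetric Jacobian.*

*Proof* Suppose not. Since the base point is arbitrary, Rademacher's theorem shows that every section has a symmetric Jacobian almost everywhere. By Green's formula for Lipschitz fields, $\mathcal S$ has zero circulation around every triangle. Hence $f(x)=\int_0^1\langle\mathcal S(tx),x\rangle\,dt$ satisfies

$$f(y)-f(x)=\int_0^1\langle\mathcal S(x+t(y-x)),y-x\rangle\,dt,$$

so $\nabla f=\mathcal S$, a contradiction. □

A *kernel* is a smooth function $\phi$ with positive definite Hessian on an open convex set $\Omega\subset\mathbb R^d$, $d\ge2$. It is a *quadric kernel* if $Q(x,\phi(x))\equiv0$ for some nonzero polynomial $Q$ of degree at most two. We shall use the following condition at a point $x$:

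$$\text{the cubic form } D^3\phi(x)[v,v,v]\text{ is divisible by the quadratic form } D^2\phi(x)[v,v]. \tag{2.3}$$

The first assertion below is the classical theorem of Maschke, Pick and Berwald (see [16]). We include a proof for completeness.

**Lemma 2.5** *Let $\phi$ be a kernel.*

(i) *If (2.3) holds at every point, then $\phi$ is a quadric kernel. If in addition $\Omega=\mathbb R^d$ and the eigenvalues of $\nabla^2\phi$ lie between two positive constants, then $\phi$ is a quadratic polynomial.*

(ii) *If $\phi$ is a quadric kernel, there is a continuous $c:\Omega\to(0,\infty)$ such that $D_\phi(x,y)/c(x)$ is symmetric in $x,y$.*

*Proof* (i) Subscripts on $\phi$, $c$ and $\nu$ denote partial derivatives, and $(\phi^{jk})$ is the inverse Hessian. Polarizing (2.3) gives $\phi_{ijk}=a_i\phi_{jk}+a_j\phi_{ik}+a_k\phi_{ij}$ for some coefficients $a_i(x)$. Contraction with $\phi^{jk}$ gives $(d+2)a_i=\partial_i\log\det\nabla^2\phi$. So $c=(\det\nabla^2\phi)^{-1/(d+2)}$ satisfies

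$$c\phi_{ijk}+c_i\phi_{jk}+c_j\phi_{ik}+c_k\phi_{ij}=0. \tag{2.4}$$

Differentiating in $x_l$ shows that $c_{il}\phi_{jk}+c_{jl}\phi_{ik}$ is symmetric in $k,l$. Contraction with $\phi^{jk}$ yields $c_{il}=\nu\phi_{il}$ for a smooth function $\nu$. One more differentiation gives $\nu_k\phi_{il}=\nu_l\phi_{ik}$, whence $(d-1)\nu_k=0$. Thus $\nu$ is constant and $c=\nu\phi+b$ with $b$ affine.

By (2.4), all third derivatives of $\frac\nu2\phi^2+b\phi$ vanish. This is a quadratic relation between $x$ and $\phi(x)$, and it is nontrivial because $c>0$.

Under the additional hypothesis, $c$ is bounded while $\phi$ grows quadratically. So $\nu=0$ and $c$ is constant, and (2.4) gives $\phi_{ijk}=0$.

(ii) Write $\hat x=(x,\phi(x))$ and $c(x)=\partial_{d+1}Q(\hat x)$. Differentiating $Q(\hat y)=0$ gives $\nabla Q(\hat y)=c(y)(-\nabla\phi(y),1)$. If $Q_2$ is the quadratic part of $Q$, Taylor's formula becomes

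$$0=c(y)D_\phi(x,y)+Q_2(\hat x-\hat y).$$

Hence $c(y)D_\phi(x,y)=c(x)D_\phi(y,x)$. If $c$ vanished at one point, it would therefore vanish everywhere. The affine map $\nabla Q$ would then vanish on the graph, which affinely spans $\mathbb R^{d+1}$, forcing $Q=0$. So $c$ has constant sign, and we may take it positive. □

## 3 Main results

This section states the hypotheses and the three methods. In what follows $\mathcal S:\mathcal H\to\mathcal H$ is always nonexpansive.

**Assumption 3.1** The data $(\mathcal K,\mathcal L,\mathcal T,h)$ satisfy:

(B1) $\mathcal K$ is nonempty, closed and convex, and $\mathcal L:\mathcal H\to\mathcal H$ is quasi-monotone and $\ell_0$-Lipschitz, $\ell_0>0$;

(B2) $\mathcal T:\mathcal H\to\mathcal H$ is quasi-nonexpansive, $\mathcal L$ and $I-\mathcal T$ are demiclosed at zero, and $h:\mathcal H\to\mathcal H$ is a contraction with constant $\lambda\in[0,1)$;

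(B3) $\Gamma:=VI(\mathcal K,\mathcal L)\cap\operatorname{Fix}(\mathcal T)$ is nonempty and contained in $M(\mathcal K,\mathcal L)$.

**Algorithm 3.2** *Initialization:* Choose $\theta,\mu,\beta\in(0,1)$, $\zeta_1>0$, $q_0,q_1\in\mathcal H$, and $\sigma_n\in(0,1)$ with $\sigma_n\to0$ and $\sum\sigma_n=\infty$.

*Step 1:* Compute

$$w_n=q_n+\theta(\mathcal Sq_n-\mathcal Sq_{n-1}),\quad z_n=P_{\mathcal K}(w_n-\zeta_n\mathcal Lw_n),\quad p_n=z_n-\zeta_n(\mathcal Lz_n-\mathcal Lw_n).$$

*Step 2:* Compute

$$r_n=(1-\beta)p_n+\beta\mathcal Tp_n,\qquad q_{n+1}=\sigma_nh(q_n)+(1-\sigma_n)r_n,$$

$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\mu\|w_n-z_n\|}{\|\mathcal Lw_n-\mathcal Lz_n\|}\Big\}, \tag{3.1}$$

where the fraction is read as $+\infty$ if $\mathcal Lw_n=\mathcal Lz_n$. Increase $n$ by one and repeat.

Convergence will be proved under the condition

$$\theta(1+\theta)<\kappa_0(1-\theta)^2,\qquad\text{where}\quad\frac1{\kappa_0}=\frac{1+\mu}{1-\mu}+\frac\beta{1-\beta}. \tag{3.2}$$

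The second method is meant for problems that satisfy only (B1).

**Algorithm 3.3** *Initialization:* Choose $\theta\in(0,1/12]$, $\varepsilon>0$ and $q_0=q_1\in\mathcal K$. Put $\bar\zeta=1/(12\ell_0)$.

*Step 1:* Compute $w_n=q_n+\theta(\mathcal Sq_n-\mathcal Sq_{n-1})$ and write $z_n(\zeta)=P_{\mathcal K}(w_n-\zeta\mathcal Lw_n)$. If $\|w_n-z_n(\bar\zeta)\|\le\varepsilon$, stop and return $z_n(\bar\zeta)$.

*Step 2:* Choose $\zeta_n\in(0,\bar\zeta)$ with $\|w_n-z_n(\zeta_n)\|=\varepsilon$. Put $z_n=z_n(\zeta_n)$ and

$$q_{n+1}=z_n-\zeta_n(\mathcal Lz_n-\mathcal Lw_n).$$

Increase $n$ by one and repeat.

The third is the Bregman proximal point method [9].

**Algorithm 3.4** Let $\phi$ be a kernel on $\Omega$, let $\mathcal K\subset\Omega$ be compact and convex, and choose $\zeta>0$ and $q_0\in\mathcal K$. For $n\ge1$, let $q_n\in\mathcal K$ be any point with

$$\langle\zeta\mathcal Lq_n+\nabla\phi(q_n)-\nabla\phi(q_{n-1}),\,x-q_n\rangle\ge0\quad\forall x\in\mathcal K. \tag{3.3}$$

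**Remark 3.5**

(i) The operator $\mathcal L$ is demiclosed at zero if it is monotone or sequentially weakly continuous. The inclusion in (B3) is automatic for pseudo-monotone $\mathcal L$, and it is the property used in inequality (4.3) of [2]. It makes $\Gamma=M(\mathcal K,\mathcal L)\cap\operatorname{Fix}(\mathcal T)$ closed and convex.

(ii) Algorithm 3.2 is (1.3) with constant inertia and with $\mathcal T$ relaxed. The relaxation lets us dispense with the condition $\|q_{n+1}-q_n\|\to0$ of [2, Theorem 4.6]. Every $\theta<1/3$ satisfies (3.2) when $\mu$ and $\beta$ are small.

(iii) Algorithm 3.3 is well defined. Put $g_n=w_n-q_{n+1}$. By induction, each completed iteration satisfies

$$\|q_{n+1}-z_n\|\le\tfrac1{12}\varepsilon,\qquad\tfrac{11}{12}\varepsilon\le\|g_n\|\le\tfrac{13}{12}\varepsilon,\qquad\|q_{n+1}-q_n\|\le\tfrac{13}{11}\varepsilon. \tag{3.4}$$

Hence $\operatorname{dist}(w_{n+1},\mathcal K)<\varepsilon$, and the intermediate value theorem provides the next step size. Finding it requires no further values of $\mathcal L$. By Lemma 2.1, a returned point $z$ satisfies $\langle\mathcal Lz,x-z\rangle\ge-13\ell_0\varepsilon\|x-z\|$ for all $x\in\mathcal K$.

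(iv) For continuous $\mathcal L$, (3.3) is solvable by Brouwer's theorem.

## 4 Convergence analysis

### 4.1 Problems with Minty solutions

The first lemma collects known properties of the Tseng step (cf. [2, 11]).

**Lemma 4.1** *Consider Algorithm 3.2 under Assumption 3.1.*

(i) *If $0<\kappa<\kappa_0$, then for all large $n$ and all $q\in\Gamma$,*
$$\|r_n-q\|^2\le\|w_n-q\|^2-\kappa\|r_n-w_n\|^2.$$

(ii) *If $w_n\rightharpoonup z$ and $r_n-w_n\to0$ along a subsequence, then $z\in\Gamma$.*

*Proof* The sequence $\{\zeta_n\}$ is nonincreasing and bounded below by $\min\{\zeta_1,\mu/\ell_0\}$. So $\mu_n:=\mu\zeta_n/\zeta_{n+1}\to\mu$, and (3.1) gives $\|p_n-z_n\|\le\mu_n\|w_n-z_n\|$. By Lemma 2.1 and (B3),

$$0\le2\langle w_n-p_n,z_n-q\rangle=\|w_n-q\|^2-\|p_n-q\|^2-\|w_n-z_n\|^2+\|p_n-z_n\|^2.$$

Since $\mathcal T$ is quasi-nonexpansive, it follows that

$$\|r_n-q\|^2\le\|w_n-q\|^2-(1-\mu_n^2)\|w_n-z_n\|^2-\tfrac{1-\beta}{\beta}\|r_n-p_n\|^2. \tag{4.1}$$

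As $\|r_n-w_n\|\le(1+\mu_n)\|w_n-z_n\|+\|r_n-p_n\|$, the Cauchy–Schwarz inequality gives (i).

For (ii), work along the subsequence. By (4.1), the vectors $w_n-z_n$, $w_n-p_n$ and $p_n-\mathcal Tp_n$ tend to zero. Hence $z\in\mathcal K\cap\operatorname{Fix}(\mathcal T)$. If $\liminf\|\mathcal Lz_n\|=0$, then $\mathcal Lz=0$ by (B2), and so $z\in\Gamma$.

Otherwise fix $x\in\mathcal K$. By Lemma 2.1 there are $\epsilon_n\to0$ with $\langle\mathcal Lz_n,x-z_n\rangle+\epsilon_n>0$. For large $n$, the points $x_n=x+\epsilon_n\mathcal Lz_n/\|\mathcal Lz_n\|^2$ satisfy $\langle\mathcal Lz_n,x_n-z_n\rangle>0$, and hence $\langle\mathcal Lx_n,x_n-z_n\rangle\ge0$. Since $x_n\to x$, we get $\langle\mathcal Lx,x-z\rangle\ge0$. Thus $z\in M(\mathcal K,\mathcal L)$, and again $z\in\Gamma$. □

Let $q^*$ be the unique fixed point of the contraction $P_\Gamma h$. Write

$$a_n=\|q_n-q^*\|^2,\qquad\Delta_n=q_n-q_{n-1},\qquad\tau_n=\frac{\sigma_n}{1-\sigma_n},\qquad g=h(q^*)-q^*.$$

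**Lemma 4.2** *Suppose that Assumption 3.1 and (3.2) hold and that $\mathcal S=\nabla f$. Then there are positive constants $c_1,c_2,c_3,c_4,\delta$ and numbers $E_n$ with*

$$c_1(a_n+\|\Delta_n\|^2)\le E_n\le c_2(a_n+\|\Delta_n\|^2) \tag{4.2}$$

*such that, for all large $n$,*

$$(1+c_3\tau_n)E_{n+1}+\tfrac\delta2\big(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2\big)\le E_n+\tau_n\big(2\langle g,q_{n+1}-q^*\rangle+c_4\tau_n\big). \tag{4.3}$$

*Proof* Put $e_n=w_n-q_n$ and $b_n=2\theta D_f(q^*,q_n)$. Then $\|e_n\|\le\theta\|\Delta_n\|$, and Lemma 2.2 gives

$$2\langle e_n,q_n-q^*\rangle=b_n-b_{n-1}+2\theta D_f(q_n,q_{n-1}).$$

This telescoping identity is where the gradient structure is needed. It yields

$$\|w_n-q^*\|^2\le a_n+b_n-b_{n-1}+\theta(1+\theta)\|\Delta_n\|^2. \tag{4.4}$$

Choose $\kappa_1<\kappa<\kappa_0$ such that $2\delta:=\kappa_1(1-\theta)^2-\theta(1+\theta)>0$. Let $v_n=q_{n+1}-r_n=\tau_n(h(q_n)-q_{n+1})$, so that $r_n-w_n=\Delta_{n+1}-e_n-v_n$. Below, $C$ denotes constants independent of $n$. Two applications of Young's inequality give

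$$\begin{aligned}\kappa\|r_n-w_n\|^2&\ge\kappa_1\|\Delta_{n+1}-e_n\|^2-C\|v_n\|^2\\&\ge\kappa_1(1-\theta)\big(\|\Delta_{n+1}\|^2-\theta\|\Delta_n\|^2\big)-C\|v_n\|^2.\end{aligned} \tag{4.5}$$

Define

$$\alpha=\kappa_1(1-\theta)-\delta=\theta(1+\theta)+\kappa_1\theta(1-\theta)+\delta,\qquad E_n=a_n-b_{n-1}+\alpha\|\Delta_n\|^2.$$

Since $\kappa_1(1-\theta)^2>\theta(1+\theta)$, we have $\alpha(1-\theta)>\theta(1+\theta)>\theta$. So the quadratic form $x^2-\theta(x+y)^2+\alpha y^2$ is positive definite. Together with $|b_{n-1}|\le\theta(\sqrt{a_n}+\|\Delta_n\|)^2$, this proves (4.2).

Next, $a_{n+1}\le\|r_n-q^*\|^2+2\langle v_n,q_{n+1}-q^*\rangle$. Combining this with Lemma 4.1(i), (4.4) and (4.5), we obtain for large $n$

$$E_{n+1}+\delta\big(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2\big)\le E_n+2\langle v_n,q_{n+1}-q^*\rangle+C\|v_n\|^2.$$

Finally, $\|h(q_n)-h(q^*)\|\le\lambda(\sqrt{a_{n+1}}+\|\Delta_{n+1}\|)$. Hence $\|v_n\|^2\le C\tau_n^2(1+a_{n+1}+\|\Delta_{n+1}\|^2)$ and

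$$2\langle v_n,q_{n+1}-q^*\rangle\le\tau_n\Big(-(1-\lambda)a_{n+1}+\frac{\|\Delta_{n+1}\|^2}{1-\lambda}+2\langle g,q_{n+1}-q^*\rangle\Big).$$

Since $\tau_n\to0$, these estimates give (4.3) with $c_3=(1-\lambda)/(2c_2)$. □

**Theorem 4.3** *Let $\mathcal S$ be nonexpansive, and fix the parameters $\theta,\mu,\beta,\zeta_1,\{\sigma_n\}$ of Algorithm 3.2.*

(i) *If $\mathcal S$ is a gradient and (3.2) holds, then $q_n\to q^*=P_\Gamma h(q^*)$ for all data satisfying Assumption 3.1 and all starting points.*

(ii) *If $\mathcal S$ is not a gradient, there are data satisfying Assumption 3.1, with $\mathcal K$ a plane, $\mathcal L$ affine and monotone, $\mathcal T=I$ and $\Gamma=\{\bar q\}$, such that $\{q_n\}$ does not converge to $\bar q$, even weakly, for any $q_0=q_1\in\mathcal K\setminus\{\bar q\}$.*

*Thus, under (3.2), Algorithm 3.2 converges strongly to a point of $\Gamma$ for all such data and starting points if and only if $\mathcal S$ is a gradient.*

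*Proof* (i) By (4.2), the last bracket in (4.3) is at most $\frac{c_3}2E_{n+1}+C$. So $E_{n+1}\le\max\{E_n,2C/c_3\}$ for large $n$, and $\{q_n\}$ is bounded. For large $n$, (4.3) gives the recursion of Lemma 2.3 with

$$\rho_n=\frac{c_3\tau_n}{1+c_3\tau_n},\qquad\chi_n=\frac{2\langle g,q_{n+1}-q^*\rangle+c_4\tau_n}{c_3}.$$

Suppose that $\liminf_k(E_{n_k+1}-E_{n_k})\ge0$. By (4.3), $\Delta_{n_k}\to0$ and $\Delta_{n_k+1}\to0$. Hence $r_{n_k}-w_{n_k}\to0$ and $q_{n_k+1}-w_{n_k}\to0$. By Lemma 4.1(ii), each weak cluster point $z$ of $\{q_{n_k+1}\}$ lies in $\Gamma$, and therefore satisfies $\langle g,z-q^*\rangle\le0$. So $\limsup_k\chi_{n_k}\le0$. Lemma 2.3 gives $E_n\to0$, and $q_n\to q^*$.

(ii) Let $S$ be the section given by Lemma 2.4, with base point $\bar q$ and isometry $U$. Put $B=\theta DS(0)$ and $P=(I-B)^{-1}$. Then $\det P>0$, and $\operatorname{tr}(PJ)\neq0$ because $P$ is not symmetric. Choose a sign and a small $\epsilon>0$ such that $A=\epsilon I\pm J$ satisfies $\operatorname{tr}(PA)<0$.

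The matrix $-PA$ has positive trace and determinant, so its eigenvalues have positive real parts. By Lyapunov's matrix theorem there are an inner product $\langle\cdot,\cdot\rangle_*$ on $\mathbb R^2$ and $c>0$ with

$$\langle-PAx,x\rangle_*\ge c\|x\|_*^2. \tag{4.6}$$

For small $t>0$, take the lift of $F=(t/\zeta_1)A$ and $C=\mathbb R^2$, together with $\mathcal T=I$ and $h(q)=\bar q+(1-t)(q-\bar q)$. Assumption 3.1 holds with $\Gamma=\{\bar q\}$. If $t\|A\|\le\mu$, then $\zeta_n\equiv\zeta_1$. The iterates have the form $q_n=\bar q+Ux_n$. Writing now $\Delta_n=x_n-x_{n-1}$ and $e_n=\theta(Sx_n-Sx_{n-1})$, we have

$$\Delta_{n+1}=(1-\sigma_n)\big[e_n-t(A-tA^2)(x_n+e_n)\big]-t\sigma_nx_n. \tag{4.7}$$

Thus $\|\Delta_{n+1}\|\le\theta\|\Delta_n\|+C_1t(\|x_n\|+\|\Delta_n\|)$, with $C_1$ independent of $t\le1$ and $n$. Let $R=4C_1/(1-\theta)$ and require $Rt\le(1-\theta)/2$. If $\|\Delta_n\|\le Rt\|x_n\|$, then

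$$\|\Delta_{n+1}\|\le\tfrac{1+\theta}2Rt\|x_n\|\qquad\text{and}\qquad\|x_{n+1}\|\ge\tfrac{1+\theta}2\|x_n\|.$$

Since $\Delta_1=0$, induction gives $x_n\ne0$ and $\|\Delta_n\|\le Rt\|x_n\|$ for all $n$.

Suppose that $x_n\to0$. Differentiability of $S$ at $0$ gives $e_n=B\Delta_n+o(\|x_n\|)$. Put $y_n=x_n+PB\Delta_n=x_n+O(t\|x_n\|)$. By (4.7) and $\sigma_n\to0$,

$$y_{n+1}-y_n=P(\Delta_{n+1}-B\Delta_n)=-tPAy_n+O(t^2\|y_n\|)+o(\|y_n\|).$$

Here the $O$-constants are independent of $t$ and $n$, and $o$ refers to $n\to\infty$. If $t$ was fixed small enough, then $y_n\neq0$, and (4.6) gives $\|y_{n+1}\|_*\ge(1+ct/2)\|y_n\|_*$ for large $n$. This contradicts $y_n\to0$. □

### 4.2 Problems without Minty solutions

In the next two lemmas, $\Omega\subset\mathbb R^2$ is open and convex, $\Psi:\Omega\to\mathbb R^2$ is smooth, and $G=D\Psi$ satisfies $\langle G(x)v,v\rangle>0$ for $v\ne0$. We assume that at some $x_0\in\Omega$ one of the following holds:

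(a) $G(x_0)$ is not symmetric;

(b) $\Psi=\nabla\phi$ on $\Omega$, and (2.3) fails at $x_0$.

**Lemma 4.4** *Every neighbourhood of $x_0$ contains a smooth regular simple closed curve $\gamma$, parametrized by $\mathbb R/2\pi\mathbb Z$, such that for all $s\ne t$,*

$$\max\big\{\langle G(\gamma(s))\gamma'(s),\gamma(t)-\gamma(s)\rangle,\ \langle G(\gamma(t))\gamma'(t),\gamma(s)-\gamma(t)\rangle\big\}>0. \tag{4.8}$$

*Proof* The hypotheses and the conclusion are invariant under replacing $\Psi$ by $x\mapsto R^{\mathsf T}\Psi(x_0+Rx)$ with $R$ invertible. So we may assume that $x_0=0$ and $G(0)=I+\omega J$, where $\omega>0$ in case (a) and $\omega=0$ in case (b).

Let $u(s)=(\cos s,\sin s)$. Let $\varrho$ be a linear combination of $\cos3s$ and $\sin3s$ with $|\varrho|\le1/2$, and let $j$ be smooth and $\pi$-periodic. Both are chosen below. Put

$$m(s)=\int_0^s\varrho u',\qquad\gamma_\delta=u+m+\delta(ju+j'u').$$

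The function $\varrho u'$ has only harmonics of orders $2$ and $4$, so $m$ is $\pi$-periodic. Also $\gamma_\delta'=(1+\varrho+\delta(j+j''))u'$. For small $\delta$, the closed curve $\gamma_\delta$ therefore has positive curvature and its tangent turns once, so it is simple. The curve $\gamma_0$ has constant width:

$$\gamma_0(s+\pi)-\gamma_0(s)=-2u(s). \tag{4.9}$$

We claim that $\gamma=\delta\gamma_\delta$ satisfies (4.8) for all small $\delta>0$. Consider the smooth function

$$W(\delta,s,t)=\big\langle G(\delta\gamma_\delta(s))u'(s),\ \gamma_\delta(t)-\gamma_\delta(s)\big\rangle.$$

If the claim fails, there are $\delta_k\downarrow0$ and $s_k,t_k$ with

$$W(\delta_k,s_k,t_k)\le0,\qquad W(\delta_k,t_k,s_k)\le0. \tag{4.10}$$

By symmetry and periodicity we may assume that $0<t_k-s_k\le\pi$ and $(s_k,t_k)\to(s,t)$. The function $W$ vanishes when its last two arguments agree, and $\partial_tW(0,s,s)=1+\varrho(s)>0$. Hence $t\ne s$. So $0<t-s\le\pi$ and $W(0,s,t)\le0$.

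*Case (a).* Take $\varrho=j=0$. Then $W(0,s,t)=\sin(t-s)+\omega(1-\cos(t-s))>0$, a contradiction.

*Case (b).* Let $\Theta=D^3\phi(0)$. Since (2.3) fails, $\Theta(u,u,u)$ has a nonzero third harmonic. So does $\Theta(u,u,u')=\frac13\frac d{ds}\Theta(u,u,u)$. Let $\varrho$ be a small negative multiple of the third harmonic of $\Theta(u,u,u')$, and consider the $\pi$-periodic function

$$Z=\Theta(m,u,u')+\varrho\,\Theta(u,u,u').$$

Since $\frac d{ds}\Theta(m,u,u)=\varrho\,\Theta(u,u,u')+2\Theta(m,u,u')$, the mean $\bar Z$ of $Z$ is half the mean of $\varrho\,\Theta(u,u,u')$. Thus $\bar Z<0$. Choose the $\pi$-periodic function $j$ so that $j'=\bar Z-Z$.

We have $W(0,s,t)=\int_s^t(1+\varrho(\tau))\cos(\tau-s)\,d\tau$. As a function of $t\in[s,s+\pi]$, this strictly increases and then strictly decreases, and by (4.9) it vanishes at both ends. So the limit pair must satisfy $t=s+\pi$.

For every value of $s$ we have $W(0,s,s+\pi)=0$ and

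$$\partial_tW(0,s,s+\pi)=-(1-\varrho(s)),\qquad\eta(s):=\partial_\delta W(0,s,s+\pi)=-2\Theta(m+u,u,u')-2j'.$$

Since $\eta(s+\pi)=-2\Theta(m-u,u,u')-2j'$, with the right side evaluated at $s$, our choices give

$$(1+\varrho(s))\,\eta(s)+(1-\varrho(s))\,\eta(s+\pi)=-4(Z+j')=-4\bar Z>0. \tag{4.11}$$

Put $\xi_k=t_k-s_k-\pi\to0$. Passing to a subsequence, we may assume that $(\delta_k,\xi_k)/(\delta_k+|\xi_k|)\to(\delta_*,\xi_*)\neq(0,0)$, where $\delta_*\ge0$. Expand the two inequalities in (4.10) about $(0,s_k,s_k+\pi)$ and $(0,t_k,t_k+\pi)$ respectively, using $s_k+2\pi=t_k+\pi-\xi_k$. Dividing by $\delta_k+|\xi_k|$ and passing to the limit gives

$$\delta_*\eta(s)-(1-\varrho(s))\xi_*\le0,\qquad\delta_*\eta(s+\pi)+(1+\varrho(s))\xi_*\le0.$$

Multiply these by $1+\varrho(s)$ and $1-\varrho(s)$ and add. By (4.11), $\delta_*=0$. The two inequalities then force $\xi_*=0$, a contradiction. □

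We now turn this curve into a trap for the iterates.

**Lemma 4.5** *There are a closed disc $C\subset\Omega$, a smooth compactly supported quasi-monotone $F:\mathbb R^2\to\mathbb R^2$, and compact sets $N,N'$ with the following properties.*

(i) *$N$ has nonempty interior, $N\subset\operatorname{int}N'$, $N'\subset\operatorname{int}C$, and $F$ has no zero in $N'$.*

(ii) *For each $R>0$ there is $\zeta_*>0$ such that the conditions*

$$0<\zeta\le\zeta_*,\quad y\in N,\quad\|z-y\|\le R\zeta,\quad\|y^+-y\|\le R\zeta,\quad\Psi(y^+)=\Psi(y)-\zeta F(z)$$

*imply $y^+\in N$.*

*Proof* Fix a closed disc $C\subset\Omega$ centred at $x_0$, and take the curve of Lemma 4.4 in its interior. The signed distance $\psi$ to the curve is smooth near the curve, where $\|\nabla\psi\|=1$. Let $V=\pm J\nabla\psi$, with the sign chosen so that $V$ points along $\gamma'$. For a constant $\Lambda>0$, put

$$X=V-\Lambda\psi\nabla\psi,\qquad F_0=-GX.$$

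Consider a point of the curve and a unit vector $v$ with $\langle F_0,v\rangle=0$, that is, $\langle GV,v\rangle=0$. Expanding $v$ in the orthonormal basis $V,\nabla\psi$ gives $\langle Gv,v\rangle=\langle\nabla\psi,v\rangle\langle G\nabla\psi,v\rangle$. Therefore

$$\langle DF_0\,v,v\rangle=-\langle D(GV)v,v\rangle+\Lambda\langle Gv,v\rangle. \tag{4.12}$$

Fix $\Lambda$ so large that (4.12) is positive for all such points and vectors.

We claim that $F_0$ satisfies (2.1) on some neighbourhood of the curve. Otherwise there are $x_k\to x$ and $y_k\to y$, with $x,y$ on the curve, such that

$$\langle F_0(x_k),y_k-x_k\rangle>0>\langle F_0(y_k),y_k-x_k\rangle.$$

If $x\ne y$, the limit contradicts (4.8). If $x=y$, a cluster point $v$ of $(y_k-x_k)/\|y_k-x_k\|$ satisfies $\langle F_0(x),v\rangle=0$ and $\langle DF_0(x)v,v\rangle\le0$. This contradicts the choice of $\Lambda$, and the claim follows.

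Take $r>0$ so small that $\{|\psi|\le3r\}$ lies in that neighbourhood and in $\operatorname{int}C$. Put $N=\{|\psi|\le r\}$ and $N'=\{|\psi|\le2r\}$. Let $F$ be $F_0$ multiplied by a smooth nonnegative cutoff that equals $1$ on $N'$ and is supported in $\{|\psi|<3r\}$. A violation of (2.1) requires both values of $F$ to be nonzero, so $F$ is quasi-monotone on $\mathbb R^2$. Since $X\ne0$, (i) holds.

Under the conditions in (ii), Taylor's formula gives $y^+=y+\zeta X(y)+O(\zeta^2)$, uniformly for $y\in N$. Hence $\psi(y^+)=(1-\Lambda\zeta)\psi(y)+O(\zeta^2)$, and so $|\psi(y^+)|\le r$ for small $\zeta$. □

**Theorem 4.6** *Let $\mathcal S$ be nonexpansive and $0<\theta\le1/12$.*

(i) *Suppose that $\mathcal S$ is affine with self-adjoint linear part. If (B1) holds and $\mathcal K$ has finite diameter $D$, then Algorithm 3.3 stops after at most $38D^2/\varepsilon^2$ completed iterations.*

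(ii) *Suppose that $\dim\mathcal H\ge2$ and that $\mathcal S$ is smooth and not of this form. Then there are a two-dimensional disc $\mathcal K$, a sequentially weakly continuous $\mathcal L$ satisfying (B1), and a nonempty relatively open set of starting points in $\mathcal K$ from which Algorithm 3.3 never stops, for every sufficiently small $\varepsilon$. The distance from the iterates to $VI(\mathcal K,\mathcal L)$ has a positive lower bound independent of $\varepsilon$.*

*Proof* (i) Let $B$ be the linear part of $\theta\mathcal S$. Put $G=I-B$ and $\|x\|_G^2=\langle Gx,x\rangle$, and define

$$y_n=G^{-1}(q_n-Bq_{n-1})=q_n+G^{-1}B(q_n-q_{n-1}).$$

Suppose that $n_0\ge1$ iterations are completed. By (1.4), (3.4) and $\|G^{-1}B\|\le1/11$, for $1\le n\le n_0$ we have

$$y_n=y_{n+1}+G^{-1}g_n,\qquad\|y_{n+1}-z_n\|\le\big(\tfrac1{12}+\tfrac{13}{121}\big)\varepsilon<\tfrac\varepsilon5.$$

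There may be no Minty solution to compare the iterates with, so we compare them with each other. For $0\le n,k\le n_0$, let $\Phi(n,k)=\|y_{n+1}-y_{k+1}\|_G^2$.

Let $n,k\ge1$. By (2.1) and Lemma 2.1, either $\langle g_n,z_n-z_k\rangle\ge0$ or $\langle g_k,z_k-z_n\rangle\ge0$. In the first case,

$$\begin{aligned}\Phi(n-1,k)-\Phi(n,k)&=2\langle g_n,y_{n+1}-y_{k+1}\rangle+\langle G^{-1}g_n,g_n\rangle\\&\ge\|g_n\|\big(\tfrac{12}{13}\|g_n\|-\tfrac45\varepsilon\big)\ge\tfrac{11}{260}\varepsilon^2>\tfrac1{24}\varepsilon^2.\end{aligned}$$

In the second case the same bound holds for $\Phi(n,k-1)-\Phi(n,k)$.

Start at $(n_0,n_0)$ and repeatedly lower an index for which this increase occurs, until one index is $0$. This takes at least $n_0$ moves. Since $y_1=q_1\in\mathcal K$ and $\varepsilon=\|q_1-z_1\|\le D$, we conclude that

$$\frac{n_0\varepsilon^2}{24}\le\max_k\Phi(0,k)\le\frac{13}{12}\Big(D+\frac\varepsilon5\Big)^2\le\frac{39}{25}D^2.$$

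Hence $n_0\le38D^2/\varepsilon^2$.

(ii) For a section $S$, the map $\Psi=I-\theta S$ is a smooth diffeomorphism of $\mathbb R^2$ with Lipschitz inverse, and $\langle D\Psi\,v,v\rangle\ge(1-\theta)\|v\|^2$.

Suppose that no section satisfies (a) or (b) at any point. Then each $\Psi$ is the gradient of a kernel satisfying (2.3) everywhere, with Hessian eigenvalues in $[1-\theta,1+\theta]$. By Lemma 2.5(i), every section is affine with symmetric linear part. In particular $t\mapsto\langle\mathcal S(x+tv),v'\rangle$ is affine for all $x,v,v'\in\mathcal H$. So $\mathcal S$ is affine, and its linear part is self-adjoint, contrary to the hypothesis.

We may therefore apply Lemma 4.5 to some section. Let $(\mathcal K,\mathcal L)$ be the lift (2.2) of the resulting $C$ and $F$. The iterates have the form $q_n=\bar q+Ux_n$. Put

$$\bar w_n=U^*(w_n-\bar q),\qquad\bar z_n=U^*(z_n-\bar q),\qquad y_n=\Psi^{-1}(x_n-\theta Sx_{n-1}).$$

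By (3.4), the points $x_n,\bar w_n,\bar z_n,y_{n+1}$, whenever they are defined, lie within $C_2\varepsilon$ of $y_n$, where $C_2$ is an absolute constant. Start with $x_0=x_1\in N$, so that $y_1=x_1\in N$.

Suppose that $y_n\in N$ and that $\varepsilon$ is small. Then $x_n,\bar w_n\in N'$. The continuous function $\|x-P_C(x-\bar\zeta F(x))\|$ is positive on the compact set $N'$. Once $\varepsilon$ is below its minimum there, the stopping test fails.

Next, $\bar z_n\in N'\subset\operatorname{int}C$, so $\bar z_n=\bar w_n-\zeta_nF(\bar w_n)$. It follows that $x_{n+1}=\bar w_n-\zeta_nF(\bar z_n)$, that is,

$$\Psi(y_{n+1})=\Psi(y_n)-\zeta_nF(\bar z_n).$$

The distance from $w_n$ to the plane is at most $\theta\|q_n-q_{n-1}\|\le\varepsilon/2$. Hence $\varepsilon/2\le\zeta_n\|F(\bar w_n)\|\le\varepsilon$, and $\zeta_n/\varepsilon$ lies between two positive constants independent of $n$ and $\varepsilon$. Lemma 4.5(ii) now gives $y_{n+1}\in N$.

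The smallness required of $\varepsilon$ does not depend on $n$. By induction the algorithm never stops, and $x_n\in N'$ for all $n$. The compact set $\bar q+UN'$ is disjoint from the closed set $VI(\mathcal K,\mathcal L)$, which gives the last assertion. □

**Remark 4.7** The difference between Theorems 4.3 and 4.6 is not caused by the step rule. Suppose that $\mathcal S=\nabla f$, $\mathcal K$ is bounded and $q^*$ is a Minty solution. For Algorithm 3.3, the computation leading to (4.1) gives $\|q_{n+1}-q^*\|^2\le\|w_n-q^*\|^2-\frac{143}{144}\varepsilon^2$. By (4.4) and (3.4), the bounded quantity $a_n-b_{n-1}$ then falls by at least $\varepsilon^2/2$ in each iteration, so the algorithm stops.

By (1.4), the same alternative should appear when the mirror map is used directly. Here the kernel need not be defined on the whole space, and quadrics other than paraboloids occur.

**Theorem 4.8** *Let $\phi$ be a kernel on $\Omega\subset\mathbb R^d$, $d\ge2$.*

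(i) *Suppose that $\phi$ is a quadric kernel. For each compact convex $\mathcal K\subset\Omega$ there is a constant $C_{\phi,\mathcal K}$ such that, for every continuous quasi-monotone $\mathcal L$ and every $\zeta>0$, each sequence generated by Algorithm 3.4 satisfies*

$$\sum_{n\ge1}D_\phi(q_n,q_{n-1})\le C_{\phi,\mathcal K}.$$

*All its cluster points belong to $VI(\mathcal K,\mathcal L)$.*

(ii) *Otherwise there are a two-dimensional disc $\mathcal K\subset\Omega$, a smooth Lipschitz quasi-monotone $\mathcal L$, and a nonempty relatively open set of starting points in $\mathcal K$ such that, for all sufficiently small $\zeta$, no cluster point belongs to $VI(\mathcal K,\mathcal L)$.*

*Proof* (i) Take $c$ from Lemma 2.5(ii) and let $\bar c=\max_{\mathcal K}c$. The array $\Phi(n,k)=D_\phi(q_k,q_n)/c(q_k)$ is symmetric. Let $n,k\ge1$. If $\langle\mathcal Lq_n,q_n-q_k\rangle\ge0$, then (3.3) with $x=q_k$ and Lemma 2.2 give

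$$\Phi(n-1,k)\ge\Phi(n,k)+D_\phi(q_n,q_{n-1})/\bar c.$$

Otherwise, by (2.1), the same inequality holds with $n$ and $k$ exchanged. Descend from $(n_0,n_0)$ as in the proof of Theorem 4.6(i). The index that reaches $0$ passes through all of $n_0,\dots,1$. Hence

$$\sum_{n=1}^{n_0}D_\phi(q_n,q_{n-1})\le\bar c\max_{x,y\in\mathcal K}\frac{D_\phi(x,y)}{c(x)}.$$

Since $\phi$ is strongly convex on $\mathcal K$, we get $q_n-q_{n-1}\to0$. Passing to the limit in (3.3) shows that every cluster point solves (1.1).

(ii) By Lemma 2.5(i), (2.3) fails at some $\bar q$. The quadratic form $D^2\phi(\bar q)[v,v]$ has rank at least two, so it is square-free. By Hilbert's Nullstellensatz there is $v\in\mathbb C^d$ with

$$D^2\phi(\bar q)[v,v]=0\neq D^3\phi(\bar q)[v,v,v].$$

By positive definiteness, the real and imaginary parts of $v$ span a plane. Let $U$ map $\mathbb R^2$ isometrically onto it. Then (2.3) fails at $0$ for $\phi_0(x)=\phi(\bar q+Ux)$.

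Apply Lemma 4.5 to $\Psi=\nabla\phi_0$, take the lift, and write $q_n=\bar q+Ux_n$. Testing (3.3) with $x=q_{n-1}$ and using the strong convexity of $\phi_0$ on $C$ gives $\|x_n-x_{n-1}\|\le R\zeta$, with $R$ independent of $n$ and $\zeta$. If $x_{n-1}\in N$ and $\zeta$ is small, then $x_n\in\operatorname{int}C$, and (3.3) becomes $\Psi(x_n)=\Psi(x_{n-1})-\zeta F(x_n)$. By Lemma 4.5(ii), $x_n\in N$. So a sequence that starts in the compact set $\bar q+UN$ remains there, and this set contains no solution. □

## 5 Examples

The following examples are consequences of the theorems and involve no numerical computation.

**Example 5.1** The following nonexpansive mappings are gradients: metric projections onto closed convex sets, proximal mappings of proper lower semicontinuous convex functions, self-adjoint operators of norm at most one, and superposition operators $(\mathcal Sq)(t)=\varphi(q(t))$ on $L_2([0,1])$ with $\varphi$ $1$-Lipschitz. Theorem 4.3(i) applies to each of them. For instance, $\mu=1/5$ and $\beta=1/3$ give $\kappa_0=1/2$, and then $\theta=1/5$ satisfies (3.2).

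**Example 5.2** The operator $(\mathcal Sq)(t)=t\int_0^1q(s)\,ds$ on $L_2([0,1])$, which serves as the fixed point mapping in [2, Example 5.2], is nonexpansive but not self-adjoint. So it is not a gradient, and Theorem 4.3(ii) applies for every $\theta\in(0,1)$. The same holds for the product of two noncommuting orthogonal projections, although each factor is a gradient.

**Example 5.3** On $\mathbb R^d$, $d\ge2$, the mapping $\mathcal Sx=(\tanh x_1,\dots,\tanh x_d)$ is a smooth nonexpansive gradient that is not affine. It falls under both Theorem 4.3(i) and Theorem 4.6(ii).

**Example 5.4** The functions $\frac12\|x\|^2$ and $\sqrt{1+\|x\|^2}$ on $\mathbb R^d$, and $-\sqrt{1-\|x\|^2}$ on the open unit ball, are quadric kernels.

Now let $\phi(x)=\sum_i\varphi_i(x_i)$ be a separable kernel, $d\ge2$, that satisfies (2.3) at a point. Comparing the coefficients of $v_iv_j^2$ for $i\neq j$ shows that the linear quotient is zero, so all $\varphi_i'''$ vanish there. Hence (2.3) fails somewhere for every separable kernel that is not quadratic, and the construction in Theorem 4.8(ii) applies. This includes the entropy $\sum x_i\log x_i$ and the Burg kernel $-\sum\log x_i$ on the positive orthant.

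## 6 Conclusion

With constant inertia, the extrapolation operator $\mathcal S$ of [2] acts through the mirror map $I-\theta\mathcal S$. Under Assumption 3.1 and (3.2), strong convergence on all problems holds exactly when this map is a gradient. When Minty solutions may be absent, our convergence proofs compare the iterates with each other, which requires a symmetric distance. Curves of constant width show that this restriction is real. In dimension at least two, the only smooth $\mathcal S$ for which Algorithm 3.3 always stops on bounded sets are the self-adjoint affine ones, and the only kernels for which Algorithm 3.4 always clusters at solutions are the quadric ones.

We have not removed the smoothness hypothesis from Theorem 4.6(ii), and the constants $1/12$ and $38$ are not optimized. Theorems 4.6(i) and 4.8(i) concern approximate solutions and cluster points; they do not assert convergence of the whole sequence.
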